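# A SHARP COMPUTATIONAL THRESHOLD FOR NOISELESS LOCAL DICTIONARY RECOVERY UNDER LOW-DIMENSIONAL GENERATIVE PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dictionary learning under a generative coefficient prior asks for a matrix $A^*$, given samples $y=A^*G(z)$, the model $G$, and an initial guess whose columns are within $\Delta$ of the truth. The work that introduced this problem proved geometric convergence under a technical condition that it expected could be weakened. We show that this condition contradicts the other hypotheses of its exact-recovery theorem whenever there are at least two atoms. We replace it by quadratic growth and find the exact limit of that replacement. Suppose that, within column distance $2t\Delta$ of $A^*$, the reconstruction loss is at least $\kappa$ times the mean squared error of the dictionary. The threshold is

$$\kappa^*(t)=\frac{\lfloor t\rfloor+\{t\}^2}{t^2},$$

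where $\{t\}$ is the fractional part of $t$. Below it, no polynomial-time algorithm can always improve on the initial column error, unless 3SAT has randomized $2^{N^c}$-time algorithms for every $c>0$. This holds for orthogonal dictionaries, noiseless data, one latent variable with known distribution, and an exact, efficient decoder. Above it, a convex program over martingale couplings recovers $A^*$ in polynomial time, provided the data are noiseless, $\Delta$ is small, and the latent variable has constant dimension and known distribution. For $1<t\le2$, alternating minimization with a decoding oracle reaches the same threshold in every latent dimension.

## 1 INTRODUCTION

Many guarantees for dictionary learning are local. One starts near the unknown dictionary and alternates between decoding the coefficients and updating the atoms. For random sparse coefficients, this procedure converges geometrically (Agarwal et al., 2014; Arora et al., 2015). Following the use of generative models in compressed sensing (Bora et al., 2017), the paper [DLGP] replaced sparsity by a known generative model for the coefficients. This amounts to learning a new last layer for a pretrained network.

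The analysis in [DLGP] rests on five natural assumptions and a sixth that relates their parameters. Its authors suggest that the sixth can be weakened. Something must take its place, because a wrong dictionary can fit the data perfectly by decoding to wrong coefficients. A direct remedy is to require that a fraction $\kappa$ of the dictionary's squared error remain visible in the reconstruction loss. Any $\kappa>0$ makes $A^*$ locally identifiable. We ask which values make it efficiently recoverable.

A small example suggests the answer. Imagine that the data form a copy of the lattice $\{v\in\mathbb Z^q:\sum_i v_i=0\}$, with $q$ large, and that an error in the dictionary translates this pattern. The translations by $e_1,\dots,e_q$ are indistinguishable, so an error of size one can already be ambiguous. The translation by $te_1$ leaves every point at squared distance

$$\min_{s\in\mathbb Z_{\ge0}}\big[(t-s)^2+s\big]=\lfloor t\rfloor+\{t\}^2=\kappa^*(t)\,t^2 \tag{1}$$

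from the lattice. Thus ambiguity at scale one is compatible with a visible fraction $\kappa^*(t)$ at scale $t$, at least along this direction. We show that this example is extremal. Faster growth lets a convex program resolve the ambiguity. With slightly slower growth, many such ambiguities can be linked into a hard problem while the loss still grows in every direction.

### 1.1 Our contributions

Our main result is a lower bound (Theorem 5.2). For each $t\ge1$ and $\kappa<\kappa^*(t)$, recovery is intractable in the worst case, under an assumption weaker than the randomized Exponential Time Hypothesis. We match it in the noiseless setting with a small initial radius. For constant latent dimension and known latent distribution, a new algorithm succeeds whenever $\kappa>\kappa^*(t)$ (Theorem 5.3). For $1<t\le2$, so does the algorithm of [DLGP], after a change of step size and projection (Theorem 5.4).

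In this setting, the results determine how good the initialization must be. Suppose the loss grows with constant $\kappa=1/j$, for an integer $j\ge2$, up to column distance $\Delta_0$. An initial radius of $\Delta_0/2$ suffices for identifiability. The critical radius for efficient recovery is $\kappa\Delta_0/2$.

**Notation** Let $B_2(A,\Delta)$ be the set of matrices whose columns are each within Euclidean distance $\Delta$ of those of $A$. The spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$. For a random vector, $\|X\|_{L^2}^2=\mathbb E\|X\|^2$. The function $\kappa^*$ is continuous, equals $1$ on $(0,1]$, decreases strictly afterwards, and equals $1/t$ at integers. Implied constants may depend on $\kappa$, $t$ and other parameters declared fixed.

## 2 RELATED WORK

**Dictionary learning.** The closest work is [DLGP], which supplies the model and Algorithm 1. Our analysis of that algorithm uses the correlation argument of Arora et al. (2015). Tillmann (2015) proved that sparse dictionary learning is NP-hard, without promises of initialization or growth. We know of no earlier computational threshold for the model of [DLGP].

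**Generative priors for inverse problems.** Inverting a ReLU network can be NP-hard (Lei et al., 2019), and learning an unknown one is hard for statistical query algorithms (Chen et al., 2022). Our networks are known and easy to invert. The value $\kappa^*(2)=1/2$ parallels the restricted condition number $2$ in analyses of projected gradient descent (Shah & Hegde, 2018). Our second algorithm goes below $1/2$ by using the latent distribution.

**Learning distributional transformations.** Grave et al. (2019) align point clouds by optimizing over a linear map and a transport plan. Constraints on the conditional mean of a plan go back to Strassen (1965), and underlie the weak transport costs of Gozlan et al. (2017). We take this kind of constraint from them, and analyze it by running the plan as a Markov chain.

**Hardness with unique solutions.** Strong canonical probabilistically checkable proofs (PCPs) reject a proof in proportion to its distance from the correct one (Dinur et al., 2019; Paradise, 2021). We need a version with arbitrarily small error. We build it from the tensor test of Arora et al. (1998), high-error low-degree testing (Arora & Sudan, 2003; Harsha et al., 2023), and the standard device of passing a subspace through the queried points (see Moshkovitz & Raz, 2010). Constant-degree proofs of length $2^{N^c}$ appear in Amireddy et al. (2025). Integer combinations of local assignments come from Dinur et al. (2003). Our instances resemble bounded distance decoding, which Kudria & Luo (2026) proved NP-hard under randomized reductions at every constant relative distance. Here we must also control the loss at every real perturbation in a ball, with the optimal constant.

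## 3 PROBLEM FORMULATION

Let $G$ be an $L$-Lipschitz map from the unit ball of $\mathbb R^k$ to $\mathbb R^n$, with range $\mathcal M$. Let $A^*\in\mathbb R^{m\times n}$ have unit columns. We observe independent samples $y=A^*x$, where $x=G(z)$ and $z\sim p_z$. Define

$$C^*=\mathbb E[xx^T],\qquad \|E\|_C^2=\mathbb E\|Ex\|^2,\qquad \mathcal L(A)=\mathbb E\min_{x'\in\mathcal M}\|y-Ax'\|^2 .$$

Taking $x'=x$ shows that $\mathcal L(A)\le\|A-A^*\|_C^2$. The first five assumptions are error-free versions of those in [DLGP], with the oracle's radius doubled.

**Assumption 1 (Bounded outputs.)** Every point of $\mathcal M$ has norm at most $R$.

**Assumption 2 (S-REC.)** $\|A^*(x-x')\|\ge\gamma\|x-x'\|$ for all $x,x'\in\mathcal M$.

**Assumption 3 (Initialization.)** We are given $A^0$ and $\Delta<1$ with $A^*\in\mathcal B:=B_2(A^0,\Delta)$.

**Assumption 4 (Optimization oracle.)** For any $y$ and any $A\in B_2(A^*,2\Delta)$, we can minimize $\|y-Ax'\|$ over $x'\in\mathcal M$.

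**Assumption 5 (Second moment.)** $C^*$ is known, and its least eigenvalue $\lambda_{\min}$ is positive.

In place of the sixth assumption, we use the following.

**Assumption G$(\kappa,t)$ (Quadratic growth.)** $\mathcal L(A)\ge\kappa\|A-A^*\|_C^2$ for all $A\in B_2(A^*,2t\Delta)$.

Thus $t$ is the growth radius divided by the diameter of $\mathcal B$. If $t\ge1$ and $\kappa>0$, then $A^*$ is the only zero of $\mathcal L$ in $\mathcal B$. We measure the absolute size of the initial radius by

$$\chi=\frac{\Delta R\sqrt n}{\gamma\sqrt{\lambda_{\min}}}.$$

Since $R^2\ge\operatorname{tr}C^*\ge n\lambda_{\min}$, every $A\in\mathcal B$ satisfies

$$\|A-A^*\|\le2\Delta\sqrt n\le2\chi\gamma,\qquad \|A-A^*\|_C\le2\chi\gamma\sqrt{\lambda_{\min}}. \tag{2}$$

## 4 OUR ALGORITHM

We first recall the method of [DLGP]. The original projects onto $B_2(A^0,\Delta/2)$, which need not contain $A^*$, so we project onto $\mathcal B$.

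> **Algorithm 1: Alternating minimization**
>
> For $s=0,1,\dots$, draw $P$ fresh samples $y^1,\dots,y^P$.
>
> **Decode:** Find $\hat x^i\in\mathcal M$ minimizing $\|y^i-A^s\hat x^i\|$.
>
> **Update:** Let $\hat g=\frac1P\sum_i(A^s\hat x^i-y^i)(\hat x^i)^T(C^*)^{-1}$. Let $A^{s+1}$ be the $\|\cdot\|_C$-projection of $A^s-\eta\hat g$ onto $\mathcal B$.

Our algorithm matches the samples fractionally to simulated coefficients. It requires the average of the samples matched to each coefficient vector to be nearly linear in that vector.

> **Algorithm 2: Martingale matching**
>
> **Inputs:** Accuracy $\varepsilon$, constants $\alpha,q\in(0,1)$, samples $y^1,\dots,y^P$, and independent draws $x^1,\dots,x^P$ of $G(z)$.
>
> For $s=0,1,\dots$, set $\rho_s=q^s\Delta R\sqrt n$. If $\rho_s\le\varepsilon$, return $A^s$. Otherwise find a doubly stochastic matrix $\Pi$ and $A^{s+1}\in\mathcal B$ such that
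>
> $$\frac1P\sum_{i,j}\Pi_{ij}\|y^j-A^sx^i\|^2\le(1+3\alpha)^2\rho_s^2, \tag{3}$$
>
> $$\frac1P\sum_i\Big\|\sum_j\Pi_{ij}y^j-A^{s+1}x^i\Big\|^2\le(2\alpha\rho_s)^2. \tag{4}$$

Both constraints are jointly convex in $(\Pi,A^{s+1})$.

## 5 THEORETICAL RESULTS

We begin with the reason a new assumption is needed. The paper [DLGP] allows an offset $-\delta$ on the right side of the S-REC, and an estimate $C^{-1}$ with $\|C^{-1}-(C^*)^{-1}\|\le\nu$. Its Assumption 6 is

$$\nu\|C^*\|+10n\|C^{-1}\|R^2/\gamma\le1/4 .$$

**Proposition 5.1 (The original condition)** *Let $n\ge2$. The hypotheses of Theorem 5.1 of [DLGP] cannot all hold. Whenever those of its Theorem 5.2 hold, the additive term in that bound is at least $180n^3$, which exceeds the initial squared column error.*

Our lower bound uses the following consequence of the randomized Exponential Time Hypothesis.

**Hypothesis H.** For some $c>0$, no randomized algorithm decides 3SAT on formulas of size $N$ in time $O(2^{N^c})$.

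**Theorem 5.2 (Hardness below the threshold)** *Assume H. Fix $t\ge1$, $0<\kappa<\kappa^*(t)$ and an integer $b\ge1$. No randomized polynomial-time algorithm, given $G,p_z,C^*,A^0,\Delta$ and the exact distribution of $y$, outputs $A$ with*

$$\max_i\|(A)_i-(A^*)_i\|<\Delta$$

*with probability at least $2/3$ on every instance satisfying Assumptions 1–5 and G$(\kappa,t)$. This remains true under all of the following restrictions.*

1. *$A^*$ is orthogonal, $\gamma=1$, and $C^*$ has condition number at most $2$.*
2. *$k=1$, $G$ is an explicit one-hidden-layer ReLU network with biases, and $p_z$ is an explicit finitely supported distribution.*
3. *Exact decoding takes polynomial time for every $A$ and $y$.*
4. *$\chi\le n^{-b}$, while $L$, $R$, $1/\Delta$ and $1/\lambda_{\min}$ are polynomial in the input length.*

**Theorem 5.3 (Recovery above the threshold)** *Fix $t>1$ and $\kappa>\kappa^*(t)$. There are constants $\alpha,q,\chi_0$ with the following property. Suppose Assumptions 1–3, 5 and G$(\kappa,t)$ hold, $\chi\le\chi_0$, and we can sample $G(z)$. For a suitable $P$, Algorithm 2 returns $A$ with $\|A-A^*\|_C\le\varepsilon$ with probability at least $0.9$. Its time and sample complexity are polynomial in $m$, $n$, $R/\varepsilon$ and $(2+nL/\varepsilon)^k$.*

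Taking $\varepsilon=\Delta\sqrt{\lambda_{\min}}/2$ shows that the restricted problem of Theorem 5.2 is solvable in polynomial time when $\kappa>\kappa^*(t)$ and $n$ is large. The two theorems therefore meet at $\kappa^*(t)$.

**Theorem 5.4 (Alternating minimization reaches the threshold for $t\le2$)** *Fix $1<t\le2$ and $\kappa>\kappa^*(t)$, and let $\sigma=t^2(\kappa-\kappa^*(t))/(2t-2)$. Suppose Assumptions 1–5 and G$(\kappa,t)$ hold, and $\chi$ is below a constant depending on $\kappa,t$. For every $k$, Algorithm 1 with $\eta=\sigma/6$ and $P\ge R^2/\lambda_{\min}$ satisfies*

$$\mathbb E\|A^s-A^*\|_C^2\le(1-\sigma^2/12)^s\|A^0-A^*\|_C^2 .$$

**Remark 1** *The new hypotheses are satisfiable. The construction in Subsection A.6, with every lattice equal to $\{0\}$, gives G$(\kappa,t)$ for any fixed $\kappa<1$ and $t$, with arbitrarily small $\chi$.*

**Remark 2** *As in the theorems of [DLGP], the task is to recover the dictionary near $A^0$. In our hard instances, distant dictionaries can generate the same distribution, and Theorem 5.2 does not preclude finding one. The priors are worst-case, so we make no claim about random Gaussian networks.*

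### 5.1 Proof of convergence (outline)

After relabeling, $y^i\approx A^*x^i$. The plan $\Pi$ then defines a stationary Markov chain $X_0,X_1,\dots$ on the range of $G$. By (4), the process $A^*X_l$ has drift about $DX_l$, where $D=A^{s+1}-A^*$. By (3), each step has variance at most about $\rho_s^2$.

Over $\lfloor t\rfloor$ steps the drifts add up, while the fluctuations are orthogonal. Hence $X_0$ is a good decoding of $A^*X_{\lfloor t\rfloor}$ under the dictionary $A^*+tD$. Up to small errors,

$$\kappa t^2\|D\|_C^2\le\mathcal L(A^*+tD)\le\{t\}^2\|D\|_C^2+\lfloor t\rfloor\rho_s^2 .$$

This forces a contraction when $\kappa>\kappa^*(t)$. Full proofs of both convergence theorems are in Subsections A.2 and A.3.

### 5.2 Proof of hardness (outline)

We first build a constraint system in which wrong local assignments almost never agree with one another.

**Lemma 5.5 (Wrong labels rarely agree.)** *Fix an integer $d\ge2$ and $\eta>0$. There are a prime $p$, a finite set $\Omega$, and a $2^{O(N^{5/d})}$-time reduction with the following properties. From a 3CNF formula of size $N$, it produces a set $V$ of points and a set $\mathcal C$ of blocks. Each block $c$ has a map $\Gamma_c:\Omega\to V$ and a label set $U_c\subseteq\mathbb F_p^\Omega$. Below, $c\in\mathcal C$ and $\xi\in\Omega$ are uniform.*

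*(a) $\Gamma_c(\xi)$ is uniform in $V$. Distinct labels of a block agree on at most an $\eta$ fraction of $\Omega$.*

*(b) Suppose the formula has exactly one satisfying assignment. That assignment can be read from a function $Q^*:V\to\mathbb F_p$ such that $a_c^*:=Q^*\circ\Gamma_c\in U_c$ for all $c$. Let $S\subseteq\mathcal C$ have density $\mu$, and choose any $a_c\in U_c\setminus\{a_c^*\}$ for each $c\in S$. Then*

$$\mathbb E_{v\in V}\sum_{b\in\mathbb F_p}\mu_v(b)^2\le\eta\mu,\qquad\text{where }\ \mu_v(b)=\Pr[c\in S,\ a_c(\xi)=b\mid\Gamma_c(\xi)=v].$$

If some $U_c$ is empty, the reduction rejects the formula, so we assume that none is. Next we turn each block into an approximate copy of the lattice in the introduction.

**Lemma 5.6 (Lattices with optimal growth.)** *Fix $d\ge2$, $t\ge1$ and $\kappa'<\kappa^*(t)$. For a suitable $\eta$, one can also construct, in time $2^{O(N^{5/d})}$, a set $W$ of variables, maps $j_c:[r]\to W$ whose images cover $W$, and vectors $\Phi_a\in\{0,1\}^r$ of equal weight for $a\in U_c$. Here $r$ is a constant. Let $\Lambda_c$ be the lattice generated by the differences $\Phi_a-\Phi_{a'}$ for $a,a'\in U_c$. For $h\in\mathbb R^W$, write $h_c=h\circ j_c$.*

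*(a) $\Lambda_c$ is the set of integer solutions of a homogeneous linear system with coefficients in $\{0,\pm1\}$.*

*(b) Suppose the formula has exactly one satisfying assignment. That assignment can be read from a vector $w^*\in\{0,1\}^W$ with $w_c^*=\Phi_{a_c^*}$ for all $c$. Moreover,*

$$\mathbb E_c\operatorname{dist}(h_c,\Lambda_c)^2\ge\kappa'\,\mathbb E_c\|h_c\|^2\qquad\text{for all }h\in[-t,t]^W .$$

Finally, we let $A^*$ rotate complex coordinates through small angles given by $w^*$. The prior is a mixture of orbits of the groups $\Lambda_c$. The data then reveal $w_c^*$ only modulo $\Lambda_c$, and that coset is already known from the formula. Subsection A.6 extends the growth bound from these rotations to all nearby matrices.

## 6 CONCLUSION

Under Hypothesis H, the curve $\kappa^*(t)$ separates tractable from intractable local recovery for noiseless data, small initial radius, and known priors of constant latent dimension. For $1<t\le2$, no efficient method tolerates a smaller growth constant than alternating minimization, apart from the boundary value. For $t>2$, our algorithm is exponential in $k$, and we do not know whether a decoding oracle removes this cost. It would also be interesting to weaken H to $\mathrm{NP}\ne\mathrm{RP}$, and to find the threshold for noisy data.

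## REFERENCES

[DLGP] Anonymous. Dictionary learning under generative coefficient priors, with applications to compression. Manuscript under double-blind review.

A. Agarwal, A. Anandkumar, P. Jain, P. Netrapalli, and R. Tandon. Learning sparsely used overcomplete dictionaries. *COLT*, 2014.

P. Amireddy, A. R. Behera, S. Srinivasan, M. Sudan, and S. V. Willumsgaard. Ideals, Macaulay bases, and PCPs. arXiv:2511.03703, 2025.

S. Arora, R. Ge, T. Ma, and A. Moitra. Simple, efficient, and neural algorithms for sparse coding. *COLT*, 2015.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

S. Arora and M. Sudan. Improved low-degree testing and its applications. *Combinatorica*, 2003.

A. Bora, A. Jalal, E. Price, and A. G. Dimakis. Compressed sensing using generative models. *ICML*, 2017.

S. Chen, J. Li, and Y. Li. Learning (very) simple generative models is hard. *NeurIPS*, 2022.

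I. Dinur, O. Goldreich, and T. Gur. Every set in P is strongly testable under a suitable encoding. *ITCS*, 2019.

I. Dinur, G. Kindler, R. Raz, and S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica*, 2003.

N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Kantorovich duality for general transport costs and applications. *J. Funct. Anal.*, 2017.

E. Grave, A. Joulin, and Q. Berthet. Unsupervised alignment of embeddings with Wasserstein Procrustes. *AISTATS*, 2019.

P. Harsha, M. Kumar, R. Saptharishi, and M. Sudan. An improved line-point low-degree test. arXiv:2311.12752, 2023.

S. Kudria and J. Luo. Hardness of unique shortest vectors and bounded distance decoding. arXiv:2611.09497, 2026.

Q. Lei, A. Jalal, I. S. Dhillon, and A. G. Dimakis. Inverting deep generative models, one layer at a time. *NeurIPS*, 2019.

D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *J. ACM*, 2010.

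O. Paradise. Smooth and strong PCPs. *Computational Complexity*, 2021.

V. Shah and C. Hegde. Solving linear inverse problems using GAN priors: an algorithm with provable guarantees. *ICASSP*, 2018.

V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

A. M. Tillmann. On the computational intractability of exact and approximate dictionary learning. *IEEE Signal Process. Lett.*, 2015.

L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.

## A APPENDIX

Symbols introduced within a subsection are local to it.

### A.1 Proof of Proposition 5.1

Assumption 6 gives $\nu\le1/(4\lambda_{\min})$, so $\|C^{-1}\|\ge3/(4\lambda_{\min})$. Since $R^2\ge n\lambda_{\min}$, it also gives $\gamma\ge40n\|C^{-1}\|R^2\ge30n^2$.

Let $D$ be the diameter of the support of $x$. Testing $C^*$ on a unit vector orthogonal to one support point gives $\lambda_{\min}\le D^2$. Unit columns give $\|A^*\|\le\sqrt n$. The S-REC with offset therefore forces

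$$\delta\ge(\gamma-\sqrt n)D\ge0.9\,\gamma\sqrt{\lambda_{\min}}>0 .$$

Theorem 5.1 of [DLGP] assumes $\delta=0$, a contradiction. The additive term in its Theorem 5.2 is at least

$$400n^2\|C^{-1}\|^2\delta^2R^2/\gamma^2\ge400\cdot\tfrac9{16}\cdot0.81\,n^3>180n^3.\qquad\square$$

### A.2 Proof of Theorem 5.3

Fix $q$ with $\sqrt{\kappa^*(t)/\kappa}<q<1$. We will take $\alpha\le1/5$ and $\chi_0$ small.

**Sampling.** Put $\xi=\alpha\varepsilon/(2\sqrt n)$. Partition the latent ball into $N_0\le(1+40L/\xi)^k$ cells whose images have diameter at most $\xi/10$. For $P$ draws, the expected total variation error of the cell frequencies is at most $\frac12\sqrt{N_0/P}$. So the quadratic Wasserstein distance $W_2$ between the empirical and true laws of $x$ satisfies

$$\mathbb E W_2^2\le\xi^2/100+2R^2\sqrt{N_0/P}.$$

Take $P=\lceil N_0(200R^2/\xi^2)^2\rceil$. With probability at least $0.9$, we have $W_2\le\xi$ both for the $x^i$ and for the hidden coefficients of the $y^j$. Condition on this event. It has three consequences.

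- After relabeling, the vectors $y^i-A^*x^i$ have root mean square at most $\alpha\varepsilon$.
- If $\|E\|\le2\sqrt n$, the root mean square of $\|Ex^i\|$ is within $\alpha\varepsilon$ of $\|E\|_C$.
- For every $A$, the root mean square of $\operatorname{dist}(A^*x^i,A\mathcal M)$ is within $\alpha\varepsilon$ of $\sqrt{\mathcal L(A)}$.

The last two hold because the functions of $x$ involved are $2\sqrt n$-Lipschitz.

**Feasibility.** We prove $\|A^s-A^*\|_C\le\rho_s$ by induction. It holds for $s=0$. Suppose it holds for $s$, and write $\rho=\rho_s>\varepsilon$. The pair $(I,A^*)$ satisfies (3) with $1+2\alpha$ in place of $1+3\alpha$, and (4) with $\alpha$ in place of $2\alpha$. This slack lets approximate convex minimization find a feasible pair in polynomial time.

**Contraction.** Take any feasible pair and put $D=A^{s+1}-A^*$. Let $i_0,i_1,\dots$ be the Markov chain with transition matrix $\Pi$ and uniform start. Each $i_l$ is uniform because $\Pi$ is doubly stochastic. Put $X_l=x^{i_l}$. By (3),

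$$\|A^*X_{l+1}-A^sX_l\|_{L^2}\le(1+4\alpha)\rho. \tag{5}$$

Let $Z_l=A^*X_{l+1}-\mathbb E[A^*X_{l+1}\mid i_l]$. Conditional expectation minimizes squared error, so $\|Z_l\|_{L^2}\le(1+4\alpha)\rho$. By (4),

$$A^*(X_{l+1}-X_l)=DX_l+Z_l+e_l,\qquad\|e_l\|_{L^2}\le3\alpha\rho. \tag{6}$$

From (5) and the induction hypothesis, $\|A^*(X_{l+1}-X_l)\|_{L^2}\le3\rho$. The S-REC and (2) then give $\|D(X_{l+1}-X_l)\|_{L^2}\le6\chi\rho$. Sum (6) over $l<j:=\lfloor t\rfloor$ to obtain

$$A^*X_j-(A^*+tD)X_0=-\{t\}DX_0+\sum_{l<j}Z_l+e,\qquad\|e\|_{L^2}=O(\alpha+\chi)\rho .$$

By the Markov property, $DX_0,Z_0,\dots,Z_{j-1}$ are orthogonal in $L^2$. Also $X_0\in\mathcal M$, the index $i_j$ is uniform, and $A^*+tD\in B_2(A^*,2t\Delta)$. Therefore

$$t\sqrt\kappa\,\|D\|_C\le\sqrt{\mathcal L(A^*+tD)}\le\sqrt{\{t\}^2\|D\|_C^2+j\rho^2}+O(\alpha+\chi)\rho .$$

If $\|D\|_C>q\rho$, dividing by $t\|D\|_C$ gives $q\sqrt\kappa\le\sqrt{\kappa^*(t)}+O(\alpha+\chi)$. This is false for small $\alpha$ and $\chi_0$. Hence $\|D\|_C\le\rho_{s+1}$. The algorithm stops after $O(\log(2+nR/\varepsilon))$ rounds. $\square$

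### A.3 Proof of Theorem 5.4

Put $u=t-1\in(0,1]$, so that $t^2\kappa^*(t)=1+u^2$. Condition on $A^s\in\mathcal B$ and let $E=A^s-A^*$. For a sample $y=A^*x$, let $\hat x$ be its decoding and let $v=A^s\hat x-y$. Then $\|v\|\le\|Ex\|$ and

$$A^*(\hat x-x)=v-Ex-E(\hat x-x).$$

For $\chi\le1/4$, the S-REC and (2) give

$$\|\hat x-x\|\le4\|Ex\|/\gamma,\qquad\|E(\hat x-x)\|\le8\chi\|Ex\|. \tag{7}$$

Under the dictionary $A^*+tE$, the same $\hat x$ has residual $v+uE\hat x$. Hence

$$\kappa t^2\|E\|_C^2\le\mathbb E\|v+uE\hat x\|^2\le(1+u^2+O(\chi))\|E\|_C^2+2u\,\mathbb E\langle v,Ex\rangle .$$

It follows that $\mathbb E\langle v,Ex\rangle\ge(\sigma-O(\chi))\|E\|_C^2$.

Let $\bar g=\mathbb E[vx^T](C^*)^{-1}$. For every matrix $E'$ we have $\langle\bar g,E'\rangle_C=\mathbb E\langle v,E'x\rangle$. In particular, $\|\bar g\|_C\le\|v\|_{L^2}\le\|E\|_C$. By (7) and (2),

$$\|\mathbb E\hat g-\bar g\|_C\le\frac{\mathbb E[\|v\|\,\|\hat x-x\|]}{\sqrt{\lambda_{\min}}}\le8\chi\|E\|_C .$$

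Independence of the samples gives $\mathbb E\|\hat g-\mathbb E\hat g\|_C^2\le R^2\|E\|_C^2/(\lambda_{\min}P)\le\|E\|_C^2$. For small $\chi$, we conclude that $\mathbb E\langle\hat g,E\rangle_C\ge\frac\sigma2\|E\|_C^2$ and $\mathbb E\|\hat g\|_C^2\le3\|E\|_C^2$. Thus

$$\mathbb E\|E-\tfrac\sigma6\hat g\|_C^2\le(1-\sigma^2/12)\|E\|_C^2.$$

Projection onto the convex set $\mathcal B$ cannot increase the distance to $A^*\in\mathcal B$. $\square$

### A.4 Proof of Lemma 5.5

We use the following case of Theorem 1.5 of Harsha et al. (2023).

> **Line-point test.** There is an absolute constant $\tau>0$ with the following property. Let $(d/p)^\tau<\zeta<1/3$, and let $f:\mathbb F_p^{m'}\to\mathbb F_p$ for any $m'$. Suppose each line is assigned a polynomial of degree at most $d$, and these agree with $f$ at a random incident point and line with probability at least $3\zeta$. Then some $m'$-variate polynomial of degree at most $d$ agrees with $f$ on at least a $2\zeta$ fraction of the points.

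Assume $\eta<1$, set $\zeta=\eta^2/16$, and take $p$ large in terms of $d$ and $\zeta$. Write $\mathbb F=\mathbb F_p$.

**A unique polynomial.** Express the formula as a system

$$\pi_{\mathbf 1}=1,\qquad\sum_{i,j}T_{ijk}\pi_i\pi_j=0\quad\text{for all }k,$$

whose solutions over $\mathbb F$ correspond bijectively to satisfying assignments. To do so, impose $x^2=x$ on each Boolean variable. Split each cubic clause equation using one new variable equal to a product. Homogenize with $\pi_{\mathbf 1}$. After padding with variables forced to zero and with trivial equations, index both variables and equations by $[\ell]^d$, where $\ell=O(N^{1/d})$.

We regard a tensor indexed by $([\ell]^a)^d$ as a $d$-linear form on $(\mathbb F^{\ell^a})^d$. Let $V=(\mathbb F^\ell)^d\times(\mathbb F^{\ell^5})^d$. For $Q:V\to\mathbb F$, write $Q_1(u)=Q(u,0)$ and $Q_2(Y)=Q(0,Y)$. Define $J:\mathbb F^\ell\to\mathbb F^{\ell^5}$ by $J(u)_{ijki'j'}=1[i=i']\,1[j=j']\,u_k$. Apply $J$ and $\otimes$ separately in each of the $d$ slots. Consider these identities:

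1. $Q(u,Y)=Q_1(u)+Q_2(Y)$, and $Q_1,Q_2$ are additive in each slot.
2. $Q_2(u^1\otimes\dots\otimes u^5)=T(u^1\otimes u^2\otimes u^3)\,Q_1(u^4)\,Q_1(u^5)$.
3. $Q_1(e_1,\dots,e_1)=1$ and $Q_2(J(u))=0$.

Over a prime field, the first makes $Q_1$ and $Q_2$ multilinear. Let $\pi$ be the tensor of $Q_1$. The second says that $Q_2$ has tensor $T\otimes\pi\otimes\pi$. The third then says that $\pi$ solves the system. So a uniquely satisfiable formula gives exactly one solution $Q^*$, and it has degree at most $d$.

Collect the free variables of the identities into $w\in\mathbb F^{O(\ell^5)}$. The identities at $w$ evaluate $Q$ at $s=O(d)$ points $\psi_1(w),\dots,\psi_s(w)$. If $Q\ne Q^*$ has degree at most $d$, one identity is a nontrivial polynomial equation in $w$ of degree at most $5d$. By Schwartz–Zippel, $Q$ passes for at most a $5d/p$ fraction of the $w$.

**Blocks.** A block is a triple $c=(w,v_1,v_2)$ with $v_1,v_2\in V$. For $\xi\in\mathbb F^{s+2}$, set

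$$\Gamma_c(\xi)=\sum_{i\le s}\xi_i\psi_i(w)+\xi_{s+1}v_1+\xi_{s+2}v_2 .$$

Call $(\xi_{s+1},\xi_{s+2})$ the tail of $\xi$, and let $\Omega$ consist of the vectors with nonzero tail. A label is a polynomial $a$ on $\mathbb F^{s+2}$ of degree at most $d$ that satisfies the identities at $w$, with $a(e_i)$ in place of $Q(\psi_i(w))$. Distinct polynomials of degree at most $d$ agree on at most a $2d/p$ fraction of $\Omega$, so we identify labels with their restrictions. A nonzero tail makes $\Gamma_c(\xi)$ uniform. This proves (a), and everything can be enumerated in time $2^{O(\ell^5)}$.

Let $\mathrm{col}=\mathbb E_v\sum_b\mu_v(b)^2$. We bound it in two ways.

**Small sets.** Define $(\mathsf Tg)(c)=\mathbb E_\xi\, g(\Gamma_c(\xi))$. Two independent elements of $\Omega$ have linearly dependent tails with probability $1/(p+1)$. Otherwise their images under a random $\Gamma_c$ are independent and uniform. Thus $\|\mathsf Tg\|_{L^2}^2\le\|g\|_{L^2}^2/p$ for mean-zero $g$. The operator preserves constants and means, and $\sum_b\mu_v(b)=(\mathsf T^*1_S)(v)$. Hence

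$$\mathrm{col}\le\|\mathsf T^*1_S\|_{L^2}^2\le\mu^2+\mu/p. \tag{8}$$

**Large sets.** Let $f(v)$ maximize $\mu_v(\cdot)$. Then

$$\mathrm{col}\le\Pr[c\in S,\ a_c(\xi)=f(\Gamma_c(\xi))]. \tag{9}$$

Let $\mathcal Q$ be the set of polynomials of degree at most $d$ that agree with $f$ on at least a $\zeta$ fraction of $V$. By inclusion–exclusion, any $l$ of them satisfy $l\zeta-\binom l2d/p\le1$. So $|\mathcal Q|\le2/\zeta$ for large $p$. Call $v$ explained if $f(v)=Q(v)$ for some $Q\in\mathcal Q$.

Fix $Q\in\mathcal Q$. If $c\in S$ and $a_c=Q\circ\Gamma_c$, then $Q\ne Q^*$ and $Q$ passes at $w$. This has probability at most $5d/p$. Otherwise the two polynomials agree at $\xi$ with probability at most $2d/p$. Explained points therefore contribute at most $14d/(\zeta p)$ to (9).

Define $f'$ to equal $f$ at unexplained points, and the $(d+1)$-st power of the first coordinate at explained points. Its agreement with every polynomial of degree at most $d$ is at most $\zeta+(d+1)/p<2\zeta$. By the line-point test, every table of line polynomials agrees with $f'$ with probability below $3\zeta$. By averaging, so does every randomized table.

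Sample $\xi$ as $\xi'+z\xi''$, where $z\in\mathbb F$ is uniform and $\xi',\xi''$ are uniform subject to having independent tails. The pair $(\Gamma_c(\xi'),\Gamma_c(\xi''))$ is uniform in $V^2$. Except with probability $1/|V|$, it parametrizes a uniform line. Assign to this line the polynomial $z\mapsto a_c(\xi'+z\xi'')$, or zero if $c\notin S$. Conditioning on the line gives a randomized table that is independent of the point tested. So unexplained points contribute at most $3\zeta+1/p$ to (9).

For large $p$ we obtain $\mathrm{col}\le4\zeta$. Use this bound when $\mu\ge2\sqrt\zeta$, and (8) otherwise. In both cases $\mathrm{col}\le(2\sqrt\zeta+1/p)\mu\le\eta\mu$. $\square$

### A.5 Proof of Lemma 5.6

Choose a small rational $\theta>0$ with $u:=1-7t\theta\ge1/2$. Then choose a rational $0<\beta\le\theta^3/(8t^2)$. Put $\beta'=\beta(1-\beta)$ and $H=t^2/\beta'$, and apply Lemma 5.5 with $\eta=\theta^3/(4H)$.

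**Construction.** There is a shared variable $(v,g)$ for each $v\in V$ and $g\in\{0,1\}^{\mathbb F_p}$. There is a private variable $(c,g)$ for each block $c$ and $g\in\{0,1\}^{U_c}$. A random $g$ has independent Bernoulli$(\beta)$ entries. Sample a position $i$ of block $c$ as follows.

- With probability $1-\theta$, draw $\xi\in\Omega$ and $g$. Set $j_c(i)=(\Gamma_c(\xi),g)$ and $\Phi_a(i)=g(a(\xi))$.
- With probability $\theta$, draw $g$. Set $j_c(i)=(c,g)$ and $\Phi_a(i)=g(a)$.

These probabilities have bounded denominators. By repeating positions, we make $i$ uniform on $[r]$ for a common constant $r$. Each $\Phi_a$ has weight $\beta r$. Define $w^*(v,g)=g(Q^*(v))$ and $w^*(c,g)=g(a_c^*)$. This vector determines $Q^*$ and satisfies $w_c^*=\Phi_{a_c^*}$.

Let $i(a)$ be a private position whose $g$ is the indicator of $a$. An integer vector $\lambda$ lies in $\Lambda_c$ exactly when $\sum_a\lambda_{i(a)}=0$ and $\lambda=\sum_a\lambda_{i(a)}\Phi_a$. This proves (a).

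**Near orthogonality.** The inequality in (b) is unchanged by rescaling the norm. In this subsection, use $\langle f,f'\rangle=\mathbb E_i[f_if_i']/\beta'$ on $\mathbb R^r$. Then $\|h_c\|^2\le H$. The vectors $\bar\Phi_a=\Phi_a-\beta\mathbf 1$ have norm one, and their pairwise inner products lie in $[0,\eta]$.

Let $\lambda$ be a nearest point of $\Lambda_c$ to $h_c$. Write $\lambda=\sum_as_a\bar\Phi_a$, with integers $s_a$ summing to zero. The private positions give $\theta\sum_as_a^2\le\|\lambda\|^2\le4H$. Since $\sum_a|s_a|\le\sum_as_a^2$,

$$\|\lambda\|^2\ge\sum_as_a^2-\eta\Big(\sum_a|s_a|\Big)^2\ge(1-\theta)\sum_as_a^2. \tag{10}$$

Put $\tau_a=\langle h_c,\bar\Phi_a\rangle$. We have $|\tau_a|\le2t$, and the private positions contribute at most $2t\theta$ in absolute value. We must bound the gain

$$\mathrm{gain}_c:=\|h_c\|^2-\operatorname{dist}(h_c,\Lambda_c)^2=2\sum_as_a\tau_a-\|\lambda\|^2 .$$

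Call $c$ bad if, for some $a_c\ne a_c^*$, the shared positions contribute more than $\theta$ in absolute value to $\tau_{a_c}$.

**Bad blocks.** Let $S$ be the set of bad blocks, with density $\mu$. Define $\hat h_v(b)=\mathbb E_g[h(v,g)(g(b)-\beta)]/\beta'$. Bessel's inequality gives $\sum_b\hat h_v(b)^2\le\mathbb E_gh(v,g)^2/\beta'$. The shared contribution to $\tau_a$ is $(1-\theta)\mathbb E_\xi\hat h_{\Gamma_c(\xi)}(a(\xi))$. By Cauchy–Schwarz and Lemma 5.5,

$$\theta\mu\le(1-\theta)\,\mathbb E_v\sum_b\mu_v(b)|\hat h_v(b)|\le\sqrt{\eta\mu\,\mathbb E_c\|h_c\|^2}.$$

So bad blocks contribute at most $H\mu\le\theta\,\mathbb E_c\|h_c\|^2$ to the expected gain.

**Good blocks.** Here $|\tau_a|\le3t\theta$ for all $a\ne a_c^*$. Put $s=|s_{a_c^*}|$ and $\tau=|\tau_{a_c^*}|$. The coefficients sum to zero, so $\sum_{a\ne a_c^*}|s_a|\ge s$. By (10) and (1), with $\kappa^*(0):=1$,

$$\mathrm{gain}_c\le2s\tau-u(s^2+s)\le\big(1-\kappa^*(\tau/u)\big)\tau^2/u .$$

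Let $\bar h$ be the average entry of $h_c$. If $|\bar h|>\theta$, then $\|h_c\|^2\ge\theta^2/\beta$, and so $\mathrm{gain}_c\le8t^2\le\theta\|h_c\|^2$.

Suppose instead that $|\bar h|\le\theta$. The number $(1-\beta)\tau_{a_c^*}$ equals the average of $h_c$ on the support of $\Phi_{a_c^*}$, minus $\bar h$. Hence $\tau/u\le t':=(t+\theta)/(u(1-\beta))$. Also $\tau\le\|h_c\|$. Since $\kappa^*$ is nonincreasing, $\mathrm{gain}_c\le(1-\kappa^*(t'))\|h_c\|^2/u$.

Combining the cases gives

$$\mathbb E_c\,\mathrm{gain}_c\le\Big(\frac{1-\kappa^*(t')}u+2\theta\Big)\mathbb E_c\|h_c\|^2 .$$

As $\theta\to0$, the factor tends to $1-\kappa^*(t)<1-\kappa'$. This proves (b). $\square$

### A.6 Proof of Theorem 5.2

Fix $d$ and $\kappa'\in(\kappa,\kappa^*(t))$, and apply Lemma 5.6. Choose an integer $K$ with $1-3/K\ge\kappa'$ and $\sqrt{\kappa'}-\sqrt{3/K}>\sqrt\kappa$. Asymptotics refer to $N\to\infty$.

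**Coordinates and seeds.** If variable $j$ occurs at $d_j$ pairs $(c,i)$, give it its own set $I_j$ of $Kd_j$ complex coordinates. Identify the resulting complex space with $\mathbb R^n$, where $n=2Kr|\mathcal C|$. Let $J$ denote multiplication by $\mathrm i$. A seed consists of the following, chosen uniformly in turn:

- a block $c$;
- disjoint $K$-element sets $B_i\subseteq I_{j_c(i)}$ for $i\in[r]$, with union $B$;
- a vector $\xi$ with entries in $\{\pm1\pm\mathrm i\}$ on $B$ and zero elsewhere;
- a standard basis vector $e$ of $\mathbb R^n$ supported outside $B$.

There are $\Sigma=n^{O(1)}$ seeds. Give the $l$-th seed the tag $\vartheta=\exp(2\pi\mathrm il/(n\Sigma))$. Put $M=n^{b+2}\Sigma$, $\delta=2\pi/M$ and $\omega=\exp(\mathrm i\delta)$. For $\lambda\in\mathbb Z^r$, let $\omega^\lambda$ multiply the coordinates in $B_i$ by $\omega^{\lambda_i}$.

**The prior.** Draw a seed, and draw $\lambda$ uniformly from the image of $\Lambda_c$ in $(\mathbb Z/M)^r$. Set

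$$\tilde x=\omega^\lambda\xi,\qquad x=\vartheta\tilde x .$$

There are at most $\Sigma M^r=n^{O(1)}$ possible values of $x$, which we call nodes. Each complex coordinate lies in $B$ with probability $1/|\mathcal C|$. The independent signs therefore give $\mathbb E[\tilde x\tilde x^T]=I/|\mathcal C|$. Since $\|x-\tilde x\|=O(1/n)$, every real matrix $F$ satisfies

$$\|F(x-\tilde x)\|_{L^2}=O(\|F\|_F/n)=o(1)\|F\tilde x\|_{L^2}. \tag{11}$$

In particular, all eigenvalues of $C^*$ are $(1+o(1))/|\mathcal C|$.

Let $G:[-1,1]\to\mathbb R^n$ traverse the polygonal path $0\to x+e\to x\to x+e\to0$ for each node in turn, with equally spaced breakpoints. This is a one-hidden-layer ReLU network, and its Lipschitz constant is at most proportional to its width. Let $p_z$ give each node's breakpoint the probability of that node. Exact decoding amounts to a one-dimensional least-squares problem on each segment. Every point of $\mathcal M$ has $O(1)$ nonzero coordinates and norm at most $R=\sqrt{2rK+1}$.

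**The dictionary.** Suppose the formula is uniquely satisfiable. Let $A^*$ multiply the coordinates in $I_j$ by $\omega^{w_j^*}$. Let $A^0$ multiply every coordinate by $(1+\omega)/2$, and put $\Delta=|1-\omega|/2\le\delta/2$. Then $A^*$ is orthogonal, each column of $A^0$ has error exactly $\Delta$, and $\chi=O(n\Delta)\le n^{-b}$. Assumptions 1–5 and restrictions 1–4 hold.

On block $c$ we have $A^*x=\omega^{w_c^*}x$. For any $a\in U_c$, the difference $w_c^*-\Phi_a$ lies in $\Lambda_c$. So, given the seed, $A^*x$ has the same law as $\omega^{\Phi_a}x$. The reduction can therefore list the exact law of $y$ without knowing $w^*$. All numbers lie in the cyclotomic field of order $4M$, so they have exact representations of size $n^{O(1)}$.

It remains to verify G$(\kappa,t)$.

**Separation.** Fix a node $x$. We claim that every point of $\mathcal M$ within distance $O(\delta)$ of $x$ has the form

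$$\omega^\lambda x+se,\qquad\lambda\in\Lambda_c,\quad s\in[0,1], \tag{12}$$

where $c$ and $e$ belong to the seed of $x$.

Consider a node $x''$ with basis vector $e''$. For $0<s\le1$, the point $s(x''+e'')$ has $rK+1$ nonzero complex coordinates, each of modulus between $s$ and $s\sqrt2$. One lies outside $B$. Its distance from $x$ is thus at least $\max\{s,\sqrt2(1-s)\}\ge1/2$, and this also holds for $s=0$.

The point $x''+se''$ is at distance at least $\sqrt2$ from $x$ if the supports of $x''$ and $x$ differ. If they coincide, the distance is at least $\|x''-x\|$. The entries of each $\lambda\in\Lambda_c$ sum to zero, because the $\Phi_a$ have equal weight. Hence the product of a node's nonzero complex coordinates is $(1+\mathrm i)^{rK}\vartheta^{rK}$ times a power of $\mathrm i$. Nodes with different seeds are therefore $\Omega(1/(n\Sigma))$ apart. Since $\delta=o(1/(n\Sigma))$, the claim follows.

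**Linearization.** Write $A\in B_2(A^*,2t\Delta)$ as $A=A^*(I+\delta F)$. The columns of $F$ have norm at most $t$, and $\|A-A^*\|_C=\delta\|Fx\|_{L^2}$. Let $x'$ be the optimal decoding of $A^*x$ under $A$. Its residual has norm

$$\delta Y:=\|x'-x+\delta Fx'\|\le\delta\|Fx\|.$$

Sparsity gives $\|Fx\|=O(1)$ and $\|F(x'-x)\|=O(\|x'-x\|)$. It follows that $\|x'-x\|\le3\delta\|Fx\|=O(\delta)$, so $x'$ has the form (12).

Replace the entries of this $\lambda$ by their residues of least absolute value modulo $M$. These are $O(\|Fx\|)=O(1)$. They satisfy the equations of Lemma 5.6(a) modulo $M$, and hence exactly. So the reduced vector still belongs to $\Lambda_c$. Writing $x_{B_i}$ for the restriction of $x$ to $B_i$,

$$x'-x=\delta\sum_i\lambda_iJx_{B_i}+se+O(\delta^2\|Fx\|).$$

Define the additive group

$$\mathcal G=\Big\{\sum_i\lambda_iJ\tilde x_{B_i}+se:\ \lambda\in\Lambda_c,\ s\in\mathbb R\Big\}.$$

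Substitute the expansion into the definition of $Y$ and replace $x$ by $\tilde x$. The total error is at most $\|F(x-\tilde x)\|+O(\delta+1/n)\|Fx\|$. By (11), uniformly in $A$,

$$\sqrt{\mathcal L(A)}/\delta=\|Y\|_{L^2}\ge\|\operatorname{dist}(F\tilde x,\mathcal G)\|_{L^2}-o(1)\|F\tilde x\|_{L^2}. \tag{13}$$

**From rotations to all matrices.** Let $F_0$ be the Frobenius-orthogonal projection of $F$ onto the maps that act as $h_jJ$ on each $I_j$, with $h_j\in\mathbb R$. Each $h_j$ is an average of signed entries of $F$, so $h\in[-t,t]^W$. Put $F_1=F-F_0$. Isotropy of $\tilde x$ gives

$$\|F\tilde x\|_{L^2}^2=\|F_0\tilde x\|_{L^2}^2+\|F_1\tilde x\|_{L^2}^2.$$

Let $\mathsf P$ be the orthogonal projection onto the span of the mutually orthogonal vectors $J\tilde x_{B_1},\dots,J\tilde x_{B_r},e$. We claim that

$$\|\mathsf PF_1\tilde x\|_{L^2}^2\le\frac3K\|F_1\tilde x\|_{L^2}^2. \tag{14}$$

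Condition on $c$, the sets $B_i$, and the lattice vector defining $\tilde x$. Then $\langle J\tilde x_{B_i},F_1\tilde x\rangle$ is a quadratic form $\xi^TH_i\xi$ in independent real signs. Its second moment is at most $(\operatorname{tr}H_i)^2+2\|H_i\|_F^2$. The matrix $H_i$ is an orthogonal conjugate of $P_{B_i}J^TF_1P_B$, where $P_B$ denotes coordinate projection. Hence $\sum_i\|H_i\|_F^2\le\|F_1P_B\|_F^2$.

For a complex coordinate $u$, let $(F_1)_{uu}$ be the corresponding $2\times2$ diagonal block, and put $f_u=\operatorname{tr}(J^T(F_1)_{uu})$. Then $\operatorname{tr}H_i=\sum_{u\in B_i}f_u$ and $f_u^2\le2\|(F_1)_{uu}\|_F^2$. By the choice of $F_0$, the $f_u$ sum to zero on each $I_j$. Given $c$, the set $B_i$ is a uniform sample without replacement, so $\mathbb E(\operatorname{tr}H_i)^2\le\mathbb E\sum_{u\in B_i}f_u^2$. Therefore

$$\sum_i\mathbb E\langle J\tilde x_{B_i},F_1\tilde x\rangle^2\le4\,\mathbb E\|F_1P_B\|_F^2=4\|F_1\tilde x\|_{L^2}^2 .$$

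Each $J\tilde x_{B_i}$ has squared norm $2K$. The random direction $e$ contributes at most $\|F_1\tilde x\|_{L^2}^2/(n-2rK)$. This proves (14).

Both $\mathcal G$ and $F_0\tilde x=\sum_i(h_c)_iJ\tilde x_{B_i}$ lie in the range of $\mathsf P$. Thus

$$\operatorname{dist}(F\tilde x-\mathsf PF_1\tilde x,\ \mathcal G)^2=2K\operatorname{dist}(h_c,\Lambda_c)^2+\|(I-\mathsf P)F_1\tilde x\|^2 .$$

By Lemma 5.6(b) and (14), the expectation of the right side is at least

$$\kappa'\|F_0\tilde x\|_{L^2}^2+(1-3/K)\|F_1\tilde x\|_{L^2}^2\ge\kappa'\|F\tilde x\|_{L^2}^2 .$$

The triangle inequality, with (11), (13) and (14), now yields

$$\sqrt{\mathcal L(A)}\ge\big(\sqrt{\kappa'}-\sqrt{3/K}-o(1)\big)\|A-A^*\|_C\ge\sqrt\kappa\,\|A-A^*\|_C$$

for large $N$. This is G$(\kappa,t)$.

**Solving 3SAT.** Each column of $A^*$ is one of two known vectors at distance $2\Delta$ from each other. An estimate with all column errors below $\Delta$ therefore rounds to $w^*$, which gives the satisfying assignment.

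Suppose the algorithm in the theorem exists. Given any formula, build the input above, run the algorithm within its time bound, round its output, and accept only if the resulting assignment satisfies the formula. This takes time $2^{O(N^{5/d})}$. It never accepts an unsatisfiable formula, and it accepts a uniquely satisfiable one with probability at least $2/3$.

Valiant & Vazirani (1986) give a randomized polynomial-time reduction that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with probability $\Omega(1/N)$. Its output converts to 3CNF without changing the number of solutions. Repeating it decides 3SAT in randomized time $2^{O(N^{c_1/d})}$, for an absolute constant $c_1$. Since $d$ is arbitrary, this contradicts H. $\square$
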